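\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\e{\epsilon}
\def\conv{\operatorname{conv}}

\begin{document}

\title{Exact Rates for Convex Hulls of Gaussian Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the convex hull of $n$ i.i.d.\ centered Gaussian vectors in a separable Banach space with $\sqrt{2\log n}\,K$, where $K$ is the Cameron--Martin ball, assumed infinite dimensional. For every such law we find the almost sure asymptotics of the amount by which the hull falls short of this set. It is always of order $\log\log n/\sqrt{\log n}$. The amount by which the hull protrudes is found up to a universal factor in general, and with its exact constant for Hilbert norms and for Wiener measure in the uniform norm. The last result identifies the constant in the rate of convergence in Strassen's law of the iterated logarithm. For stationary Gaussian sequences, both distances tend to zero if Berman's condition holds uniformly on the dual unit ball.
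\end{abstract}

\maketitle

\section{Introduction}

The largest of $n$ independent standard normal variables differs from $\sqrt{2\log n}$ by a quantity that tends to zero almost surely. Kuelbs and Zinn \cite{KZ} proved laws of this type for the norms of Banach-valued Gaussian sequences, of Ornstein--Uhlenbeck processes, and of normalized partial sums. Their laws concern one norm at a time. We ask how large the error is when the function being maximized may be chosen after the sample has been seen.

\medskip
{\bf Notation}: We write $Lx=\log(x\vee e)$, $u_n=\sqrt{2Ln}$, and $d(x,A)$ for the distance in norm from a point to a set.
\medskip

Let $X_1,X_2,\dots$ have a common centered Gaussian law $\mu$ on a separable Banach space $B$, and let $K$ be the unit ball of the Cameron--Martin space of $\mu$. With $q$ ranging over all convex $1$-Lipschitz functions on $B$, set
\begin{align*}
O_n=\sup_q\Big[\max_{k\le n}q(X_k)-\sup_{u_nK}q\Big],\qquad
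I_n=\sup_q\Big[\sup_{u_nK}q-\max_{k\le n}q(X_k)\Big].
\end{align*}
These are the worst errors in the limsup half and the liminf half of the strong law. If $C_n=\conv\{X_1,\dots,X_n\}$, then
\begin{align*}
O_n=\max_{k\le n}d(X_k,u_nK),\qquad I_n=\sup_{x\in u_nK}d(x,C_n).
\end{align*}
Thus $\max\{O_n,I_n\}$ is the Hausdorff distance $d_H(C_n,u_nK)$. Two earlier results will serve for comparison.

\begin{thmA}[Goodman \cite{Go}] If the $X_k$ are independent, then with probability one $O_n\to0$ and $\sup_{x\in K}\min_{k\le n}\|x-X_k/u_n\|\to0$.
\end{thmA}

\begin{thmB}[Grill \cite{Gr}, Talagrand \cite{T92}] Let $W$ be real Brownian motion and let $K\subset C[0,1]$ be Strassen's set. Then with probability one
\begin{align*}
0<\limsup_{t\to\infty}\,(2LLt)^{2/3}\,d\Big(\frac{W(t\,\cdot)}{\sqrt{2tLLt}},K\Big)<\infty .
\end{align*}
\end{thmB}

Rates in both halves of Theorem A were studied by Goodman and Kuelbs \cite{GK} and by Kuelbs, Li and Talagrand \cite{KLT}, and we regard the statement $d_H(C_n,u_nK)\to0$ for independent samples as known. Talagrand \cite{T93} gave two-sided estimates for the measure of enlarged balls, which yield rates such as that of Theorem B in great generality, up to multiplicative constants. Limit shapes of normalized Gaussian hulls, including dependent and non-identically distributed cases, are treated by Davydov \cite{D11,D26} and by Davydov and Paulauskas \cite{DP}. To our knowledge, neither the true size of $I_n$ in infinite dimensions nor the value of the limsup in Theorem B has been determined. The study of the latter rate goes back to Bolthausen \cite{B78}.

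We determine both. For independent samples from any infinite dimensional $\mu$, the distance $I_n$ is of order $LLn/\sqrt{Ln}$, and we give its asymptotics in terms of the small ball function. It is always negligible compared with $O_n$. For $O_n$ we obtain exact asymptotics when $B$ is a Hilbert space, and when $\mu$ is Wiener measure on $C[0,1]$. It follows that the limsup in Theorem B equals
\begin{align}\label{cstar}
c_*=\min_{k>\kappa_0}\ \frac{k}{\sqrt3}\left(\int_{\kappa_0}^k\sqrt{\frac{\kappa^2+1-2\kappa\coth 2\kappa}{k^2-\kappa^2}}\;d\kappa\right)^{-1/3},
\end{align}
where $\kappa_0>0$ solves $\kappa_0\tanh\kappa_0=1$. Numerical quadrature, which is not used in the proofs, gives $c_*\approx1.32$.

Section \ref{iid} contains the results for independent sequences in general spaces. Section \ref{stat} treats stationary sequences, the Ornstein--Uhlenbeck process and normalized sums. Section \ref{brown} gives the results for Brownian motion. They rest on an estimate proved in Section \ref{taut}, where an exponential tilt turns the contact points of the taut string around a Brownian path into an explicit Markov renewal process.

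\section{Strong Laws for Convex Hulls of Independent Sequences}\label{iid}

Let $U$ and $U^*$ be the closed unit balls of $B$ and $B^*$. Let $X$ have law $\mu$, and let $(H_\mu,\|\cdot\|_\mu)$ be the Cameron--Martin space. Its unit ball $K$ is compact in $B$. For $f\in B^*$ put
\begin{align*}
\sigma(f)=(\E f^2(X))^{1/2}=\sup_Kf,\qquad \Gamma=\sup_{x\in K}\|x\|=\max_{f\in U^*}\sigma(f);
\end{align*}
see \cite[Lemma 2.1]{KZ}. Angles between functionals refer to $L^2(\mu)$. By the Hahn--Banach theorem,
\begin{align}\label{dual}
d(x,uK)=\sup_{f\in U^*}[f(x)-u\sigma(f)],\quad I_n=\sup_{f\in U^*}\big[u_n\sigma(f)-\max_{k\le n}f(X_k)\big].
\end{align}
The rates are expressed through $\phi(\e)=-\log\mu(\e U)$ and its two transforms
\begin{align*}
\phi_p(u)=\inf_{\e>0}\{\phi(\e)+(u\e/\Gamma)^p\},\qquad p=1,2.
\end{align*}
Clearly $\phi_p(u)\le\phi_p(tu)\le t^p\phi_p(u)$ for $t\ge1$, and $\phi_p(u)=o(u^p)$. If $\dim H_\mu=\infty$, then $\phi(\e)/\log(1/\e)\to\infty$ as $\e\to0$. Considering separately $\e\le u^{-1/2}$ and $\e>u^{-1/2}$, we then get
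\begin{align}\label{superlog}
\phi_p(u)/\log u\to\infty .
\end{align}

\begin{thm}\label{inner} Let $X_1,X_2,\dots$ be i.i.d.\ with centered Gaussian law $\mu$, and assume $\dim H_\mu=\infty$. Then with probability one
\begin{align*}
I_n=\frac{\Gamma}{u_n}\Big(\log u_n+\log\phi_2(u_n)+O(\log\log u_n)\Big).
\end{align*}
\end{thm}

\begin{thm}\label{outer} Under the assumptions of Theorem \ref{inner} the following hold with probability one.

(a) For a universal constant $c>0$,
\begin{align*}
c\le\liminf_{n\to\infty}\frac{u_nO_n}{\Gamma\phi_1(u_n)}\le\limsup_{n\to\infty}\frac{u_nO_n}{\Gamma\phi_1(u_n)}\le1 .
\end{align*}

(b) If $B$ is a Hilbert space and $\Gamma^2=\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of the covariance operator, then
\begin{align*}
O_n^2\sim\sup_{\nu>0}\Big\{\nu\sum_{j\ge1}\log\Big(1+\frac{\lambda_j}{\nu}\Big)-\frac{\nu^2u_n^2}{\Gamma^2}\Big\}.
\end{align*}
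\end{thm}

The properties of $\phi_p$ listed above give the following at once.

\begin{cor}\label{alpha} Under the same assumptions, with probability one $I_n/O_n\to0$, and all limit points of $u_nI_n/(\Gamma\log u_n)$ lie in $[1,3]$. If $\phi(\e)=\e^{-\alpha+o(1)}$ as $\e\to0$, where $0\le\alpha<\infty$, then with probability one
\begin{align*}
I_n\sim\frac{2+3\alpha}{2+\alpha}\cdot\frac{\Gamma\,LLn}{2\sqrt{2Ln}} .
\end{align*}
\end{cor}

\begin{rem} Theorem \ref{outer}(a) is close to the estimates of \cite{T93}. We include it, in a form that needs no regularity of $\phi$, in order to compare $O_n$ with $I_n$.
\end{rem}

\begin{rem} Theorem \ref{inner} is an effect of averaging, and has no analogue for the sample points themselves. Let $\Gamma=1$, take $f_0\in U^*$ with $\sigma(f_0)=1$, and put $e_0=\E[f_0(X)X]\in K$. For $\e=\phi_1(u_n)/(3u_n)$ the Cameron--Martin formula gives
\[ n\mu(u_ne_0+\e U)\le e^{u_n\e-\phi(\e)}\le e^{-\phi_1(u_n)/3}.\]
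So with high probability no sample point is within $\e$ of $u_ne_0$, although $I_n=o(\e)$.
\end{rem}

For the proofs we rescale so that $\Gamma=1$, and keep $f_0,e_0$ as in the last remark. The inequalities of Anderson, Borell, Fernique, Slepian and Sudakov are used in their usual forms; see \cite{LT}. If $\sigma(g)>0$, we have the decomposition
\begin{align}\label{split}
X=\xi e_g+X',\qquad \xi=g(X)/\sigma(g),\qquad e_g=\E[\xi X]\in K,
\end{align}
where $X'$ is centered Gaussian and independent of $\xi$, and $g(X')=0$.

Let $\Psi$ be the standard normal tail, and write $u=u_n$ when $n$ is understood. If $n\Psi(a)=m$ and $|\log m|=O(\log u)$, then
\begin{align}\label{level}
a=u-(\log u+\log m+O(1))/u .
\end{align}
If $\xi,\xi'$ are jointly Gaussian standard variables with $\E(\xi-\xi')^2\ge\delta^2$, their average has variance at most $1-\delta^2/4$. Since $e^{a^2/2}\Psi(a)$ decreases, it follows that
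\begin{align}\label{pair}
\Pr(\xi>a,\ \xi'>a)\le\Psi(a)e^{-a^2\delta^2/8},\qquad a>0.
\end{align}
Finally, put $|x|_\e=\inf\{\|h\|_\mu:\|x-h\|\le\e\}$ and
\begin{align*}
p(u,\e)=\Pr(d(X,uK)>\e)=\Pr(|X|_\e>u).
\end{align*}
The first lemma is the Banach space form of the symmetric property $(\tau)$ of Gaussian measure; see Lehec \cite{Le}.

\begin{lem}\label{santalo} For every $\e>0$, $\E\exp(|X|_\e^2/2)\le e^{\phi(\e)}$. Consequently, for $u,s>0$,
\begin{align}\label{uptail}
p\big(u,(\phi_1(u)+s)/u\big)\le e^{-u^2/2-s}.
\end{align}
\end{lem}

\begin{proof} Ball's functional Santal\'o inequality (see \cite{AKM}) states that $\int e^{-V}\int e^{-V^*}\le(2\pi)^d$ for every even convex $V$ on $\mathbb R^d$ with $0<\int e^{-V}<\infty$, where $V^*$ is the Legendre transform. Let $V(z)=|z|^2/2$ on a symmetric convex body $A$, and $V=\infty$ elsewhere. Then $V^*(x)=(|x|^2-\mathrm{dist}^2(x,A))/2$. So a standard Gaussian vector $G$ satisfies
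\[ \Pr(G\in A)\,\E\exp(\mathrm{dist}^2(G,A)/2)\le1 .\]
This proves the first assertion when the norm in the definition of $|X|_\e$ is replaced by $\max_{j\le d}|f_j|$, with $f_j\in U^*$. Along a norming sequence $\{f_j\}$ these quantities increase to $|X|_\e$, because $K$ is compact. The assertion follows by monotone convergence.

Since $K\subset U$, we have $p(u,\e+t)\le p(u+t,\e)\le\exp(\phi(\e)-u^2/2-ut)$. Take $t=(\phi(\e)+s)/u$ and optimize in $\e$ to get (\ref{uptail}).
\end{proof}

Let $N(r)$ be the least cardinality of an $r$-net in $(U^*,\sigma)$, and set
\begin{align*}
U_r^*=\{f\in U^*:\sigma(f)\le r\},\qquad q_r(x)=\max_{f\in U^*_r}f(x),\qquad\omega(r)=\E q_r(X).
\end{align*}
The function $\omega(r)$ is nondecreasing and $\omega(r)/r$ is nonincreasing.

\begin{lem}\label{entropy} There is a universal $C_0\ge2$ such that for $\e,\lambda>0$ and $0<r\le1$,
\begin{align}
\log N(C_0\e/\lambda)&\le C_0(\phi(\e)+\lambda^2),\label{e1}\\
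\phi(4\omega(r))&\le1+C_0\log N(r/C_0),\label{e2}\\
\log N(r)&\le C_0\log(2/r)\,(\omega(r)/r)^2.\label{e3}
\end{align}
\end{lem}

\begin{proof} Let $N_K(r)$ be the least cardinality of an $r$-net in $(K,\|\cdot\|)$. The duality theorem of Artstein, Milman and Szarek \cite{AMS} gives a universal $\beta$ such that
\[ \log N(\beta r)\le\beta\log N_K(r),\qquad \log N_K(\beta r)\le\beta\log N(r).\]
The theorem is stated in $\mathbb R^d$ with constants independent of $d$. It applies here because a finite separated subset of $U^*$ or of $K$ involves only finitely many functionals.

The next two steps are those of Kuelbs and Li \cite{KL}. Each ball $h+\e U$ with $h\in\lambda K$ has measure at least $e^{-\lambda^2/2-\phi(\e)}$. Hence $\log N_K(2\e/\lambda)\le\phi(\e)+\lambda^2/2$, which gives (\ref{e1}). Next let $s=2\omega(r)$. If $q_r(x)\le s$, then $f(x)\le s+s\sigma(f)/r$ on $U^*$, so $x\in(s/r)K+sU$ by (\ref{dual}). Markov's and Anderson's inequalities yield $1/2\le N_K(r)\mu(2sU)$, which gives (\ref{e2}).

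A ball of radius $2\rho$ in $(U^*,\sigma)$ lies in a translate of $2U_\rho^*$. By Sudakov's inequality it has a $\rho$-net with at most $\exp(C(\omega(\rho)/\rho)^2)$ points. Multiplying these bounds over $\rho=r,2r,4r,\ldots<1$ gives (\ref{e3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{inner}] If $n\le n'\le2n$, then $I_{n'}\le I_n+1/u_n$. Also $\sum_ju_{2^j}^{-3}<\infty$. So by the Borel--Cantelli lemma it suffices to prove each bound for a given large $n$ outside an event of probability $O(u^{-3})$.

\smallskip
\emph{Upper bound.} Suppose that $r,m>0$ satisfy
\[ \phi(r\sqrt m)\le m,\qquad \log m=O(\log u),\qquad m\ge3\log u .\]
By (\ref{e1}), $U^*$ has a $C_0r$-net with at most $e^{2C_0m}$ points. Put $M=\lceil20C_0m\rceil$ and define $a$ by $n\Psi(a)=2M$. For a net point $g$ with $\sigma(g)>0$, decompose the $X_k$ as in (\ref{split}), and average the $M$ vectors with the largest $\xi_k$. This gives a point
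\[ \bar X_g=\bar\xi_ge_g+Z_g/\sqrt M\in C_n,\]
where $Z_g$ has the law of $X'$. Chernoff's bound gives $\Pr(\bar\xi_g<a)\le e^{-M/4}$. With $\e=r\sqrt m$ we have $q_r(x)\le\e+r|x|_\e$. So by Anderson's inequality and Lemma \ref{santalo},
\[ \Pr(q_r(Z_g)>2r\sqrt M)\le\Pr(|X|_\e>\sqrt M)\le e^{m-M/2}.\]
Outside an event of probability $2e^{-m}$, neither exception occurs for any $g$.

Now let $f\in U^*$ have $\sigma(f)\ge2C_0r$, and let $g$ be a net point within $C_0r$ of $f$. The angle between them is acute, with sine at most $C_0r/\sigma(f)$. Hence $f(e_g)\ge\sigma(f)-C_0^2r^2/\sigma(f)>0$. Also $f(Z_g)=(f-g)(Z_g)\ge-C_0q_r(Z_g)$. Since $\max_kf(X_k)\ge f(\bar X_g)$, we obtain from (\ref{level})
\begin{align}\label{deficit}
u\sigma(f)-\max_{k\le n}f(X_k)\le\sigma(f)\frac{\log u+\log m+O(1)}{u}+\frac{C_0^2ur^2}{\sigma(f)}+2C_0r .
\end{align}

We apply this twice. For $\sigma(f)\ge1/5$ take $r=1/u$ and $m=2\phi_2(u)$, which is permitted by the definition of $\phi_2$ and (\ref{superlog}). The right side of (\ref{deficit}) is then at most $(\log u+\log\phi_2(u)+O(1))/u$. For $2C_0u^{-2}\le\sigma(f)\le1/5$ take $r=u^{-2}$ and $m=u^4$. The right side is then at most $(\log u+O(1))/u$. For the remaining $f$, the left side is at most $2C_0/u+\|n^{-1}\sum_{k\le n}X_k\|$, and the last norm exceeds $1/u$ with probability $O(u/\sqrt n)$. In view of (\ref{dual}), this proves the upper bound.

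\smallskip
\emph{Lower bound when $\phi_2(u)\le\log^8u$.} Put $\eta=1/\log u$ and $J=\lceil\log u\rceil$. Fix $g\in U^*$ orthogonal to $f_0$ with $\sigma(g)>0$. The functionals
\[ f_j=(1-\eta)f_0+\eta(j/J)g\in U^*,\qquad 1\le j\le J,\]
have $\sigma(f_j)\ge1-\eta$, and their mutual angles are at least a constant times $\eta^2$. Let $n\Psi(a)=e^{-3}$, and say that $k$ covers $j$ if $f_j(X_k)>a\sigma(f_j)$. By (\ref{pair}), the probability that some $k\le n$ covers two indices is $O(u^{-3})$. The probability that $1,\dots,J$ are covered by $J$ distinct $k$'s is at most $e^{-3J}\le u^{-3}$. Outside these events some $j$ is not covered, and
\[ I_n\ge(1-\eta)(u-a)=(\log u+O(1))/u .\]
This is the required bound in the present case.

\smallskip
\emph{Lower bound when $\phi_2(u)>\log^8u$.} Keep $\eta=1/\log u$, and put $r=1/u$ and $d=(\omega(r)/r)^2=O(u^2)$. By (\ref{e2}) and (\ref{e3}),
\[ \phi_2(u)\le\phi(4\omega(r))+16d\le 1+Cd\log u .\]
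Thus $m=d/\log^5u$ satisfies $m\ge c\log^2u$ and $\log m\ge\log\phi_2(u)-O(\log\log u)$. Let $n\Psi(a)=m$, use (\ref{split}) with $g=f_0$, and set $A=\{k\le n:\xi_k>a\}$. Outside an event of probability $O(u^{-3})$,
\begin{align}\label{top}
|A|\le2m,\qquad\max_{k\le n}\xi_k\le u+3u^{-1}\log u\le a+7u^{-1}\log u .
\end{align}
We shall perturb $f_0$ so as to lower all the points of $A$ at once.

The Gaussian form of the Dvoretzky--Milman theorem (see \cite[Chapter 4]{Pi}) says the following. Suppose $Z_1,\dots,Z_M$ are i.i.d.\ centered Gaussian, $q$ is a continuous seminorm, and $\E g^2(Z_1)\le r^2$ for all linear $g\le q$. Put $d'=(\E q(Z_1)/r)^2$. If $M\le cd'$, then with probability at least $1-2e^{-cd'}$,
\[ q\Big(\sum_kw_kZ_k\Big)\ge\tfrac12\Big(\sum_kw_k^2\Big)^{1/2}\E q(Z_1)\qquad\text{for all }w\in\mathbb R^M .\]
Here $c>0$ is universal. We apply this conditionally on the $\xi_k$ to $\{X_k':k\in A\}$ and $q_r$, noting that $\E q_r(X')\ge\omega(r)-r\ge r\sqrt d/2$. Outside an event of probability $O(u^{-3})$, every convex combination $x$ of these vectors has $q_r(x)\ge\frac r4\sqrt{d/(2m)}$. By the minimax theorem there is $g\in U_r^*$ with
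\begin{align}\label{push}
g(X_k')>(6u)^{-1}\log^{5/2}u\qquad\text{for all }k\in A .
\end{align}
Choose the first such $g$ in a fixed countable weak$^*$ dense subset of $U^*_r$. It depends only on the $\xi_k$ and on $\{X_k':k\in A\}$.

By (\ref{top}) and (\ref{push}), $\xi_k-\eta g(X_k')\le a$ for $k\in A$. For $k\notin A$, the variable $g(X_k')$ is conditionally centered normal with variance at most $u^{-2}$. Group these $k$ according to the integer part of $u(a-\xi_k)$. The probability that one of them has $\xi_k-\eta g(X_k')>a+1/u$ is then at most
\[ \sum_{i\ge1}n\Psi(a-i/u)\,e^{-i^2/(2\eta^2)}\le m\sum_{i\ge1}e^{2i-i^2(\log u)^2/2}=O(u^{-3}).\]
The functional $g'=g-g(e_0)f_0$ is orthogonal to $f_0$, has norm at most $2$, and satisfies $g'(X_k)=g(X_k')$. So $f=(f_0-\eta g')/(1+2\eta)$ lies in $U^*$, and $\sigma(f)\ge1/(1+2\eta)$. Therefore
\[ I_n\ge\frac{u-a-1/u}{1+2\eta}=\frac{\log u+\log m+O(1)}{u},\]
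and the theorem is proved.
\end{proof}

The next lemma turns tail estimates into statements about $O_n$.

\begin{lem}\label{transfer} Let each $X_k$ have law $\mu$. Let $\e(u)>0$ satisfy $\e(u')/\e(u)\to1$ whenever $u\to\infty$ and $u'/u\to1$.

(i) If $p(u,\e(u))\le u^{-4}e^{-u^2/2}$ for large $u$, then $\limsup_nO_n/\e(u_n)\le1$ a.s.

(ii) If $p(u,\e(u))\ge u^4e^{-u^2/2}$ for large $u$ and the $X_k$ are independent, then $O_n>\e(u_n)$ eventually a.s.
\end{lem}

\begin{proof} For $2^j\le n<2^{j+1}$ we have $O_n\le\max_{k\le2^{j+1}}d(X_k,u_{2^j}K)$. In case (i) this exceeds $\e(u_{2^j})$ with probability $O(j^{-2})$. In case (ii), $\Pr(O_n\le\e(u_n))\le\exp(-u_n^4)$. Both series converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{outer}] (a) The upper bound follows from (\ref{uptail}) with $s=4\log u$, Lemma \ref{transfer} and (\ref{superlog}). For the lower bound write $A=\phi_1(u)$. It suffices to show, for a universal $c>0$ and all large $u$, that
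\begin{align}\label{lowtail}
p(u,cA/u)\ge e^{-u^2/2+cA}.
\end{align}
By (\ref{superlog}), factors polynomial in $u$ can be ignored. Put $\e=A/(2u)$ and $r=\sqrt A/u$. Then $\phi(\e)\ge A/2$, $ur^2=2\e\to0$, and $r/\e\to0$.

Suppose first that $\omega(r)>\e/4$, and use (\ref{split}) for $f_0$. The variable $q_r(X')$ has mean at least $\e/4-r$ and variance at most $r^2$. So with probability at least $1/2$ there is $g\in U_r^*$ with $g(X')\ge\e/5$. The functional $f=f_0+(g-g(e_0)f_0)/10$ then has norm at most $2$, and
\[ f(X)-u\sigma(f)\ge\xi+\e/50-u(1+r^2/200)=\xi-u+\e/100 .\]
Hence $p(u,\e/400)\ge\frac12\Psi(u-\e/200)$, which gives (\ref{lowtail}).

Suppose instead that $\omega(r)\le\e/4$. By (\ref{e2}) there are at least $e^{c_1A}$ functionals $g_i\in U^*$ at mutual $\sigma$-distance greater than $c_1r$, where $c_1\in(0,1)$ is universal. The numbers $\sigma(2f_0+g_i)$ lie in $[1,3]$. At the cost of a factor $O(u)$ in cardinality, we may assume they lie in one interval of length $c_1r/2$. Then the functionals $f_i=(2f_0+g_i)/\sigma(2f_0+g_i)$ have norm at most $3$ and mutual $\sigma$-distance at least $c_1r/6$. Keep $\lfloor e^{c_2A}\rfloor$ of them, where $c_2=c_1^2/288$, and let $a=u+c_2A/(2u)$. By (\ref{dual}), (\ref{pair}) and Bonferroni's inequality,
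\[ p\big(u,(a-u)/3\big)\ge\Pr\big(\max_if_i(X)>a\big)\ge\tfrac12\lfloor e^{c_2A}\rfloor\Psi(a).\]
Again (\ref{lowtail}) follows.

\smallskip
(b) Write $F(\nu)=\sum_j\log(1+\lambda_j/\nu)$ and $D=D(u)=\sup_\nu\{\nu F(\nu)-\nu^2u^2\}$. Replacing $\nu$ by $\nu/t^2$ shows that $t^{-2}D(u)\le D(tu)\le D(u)$ for $t\ge1$. The function $\nu F(\nu)$ is bounded and concave, and tends to $0$ at $0$. Its derivative divided by $\log(1/\nu)$ tends to infinity as $\nu\to0$. So the maximizer $\nu_u$ is $O(1/u)$, and $2\nu_uu^2=(\nu F)'(\nu_u)\le F(\nu_u)$. It follows that
\begin{align}\label{hil}
\nu_uu^2/\log u\to\infty,\qquad D\ge\nu_u^2u^2 .
\end{align}
Let $\sqrt{\lambda_j}\,\zeta_j$ be the coordinates of $X$ in the eigenbasis. By Lagrange duality,
\[ d^2(X,uK)=\sup_{\nu>0}\nu(R_\nu-u^2),\qquad R_\nu=\sum_j\frac{\lambda_j\zeta_j^2}{\lambda_j+\nu}.\]

Fix $\theta\in(0,1)$. Since $R_\nu$ decreases in $\nu$, the inequality $d^2(X,uK)>\theta^{-4}D$ forces $R_\nu>u^2+\theta^{-3}D/\nu$ for some $\nu=\theta^i$, $i\in\mathbb Z$. Now
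\[ \E e^{(1+\theta\nu)R_\nu/2}=e^{F(\nu)/2}\prod_j(1-\theta\lambda_j)^{-1/2},\]
and $F(\nu)\le\theta^{-2}D/\nu+\theta^2\nu u^2$ because $D(\theta u)\le\theta^{-2}D$. Markov's inequality therefore gives
\[ p(u,\theta^{-2}\sqrt D)\le C_\theta e^{-u^2/2}\sum_{\nu=\theta^i}e^{-c_\theta(\nu u^2+D/\nu)}\le C_\theta'e^{-u^2/2-c_\theta u\sqrt D}.\]
By (\ref{hil}), Lemma \ref{transfer}(i) applies.

For the converse take $\nu=\nu_u$. Then $(1+\nu)R_\nu\ge\zeta_1^2+R'$, where $R'$ is the part of $(1+\nu)R_\nu$ that comes from eigenvalues $\lambda_j<1$. Since $\nu\ge u^{-2}$, we have $\E e^{R'/2}\ge e^{F(\nu)/2-O(\log u)}$. Under the probability with density proportional to $e^{R'/2}$, the mean of $R'$ is
\[ \sum_{\lambda_j<1}\frac{(1+\nu)\lambda_j}{\nu(1-\lambda_j)}=o(u^2).\]
Put $z=(1+\nu)(u^2+\theta D/\nu)$, so that $u^2\le z\le2u^2$. Using $F(\nu)=D/\nu+\nu u^2$, we get
\begin{align*}
p(u,\sqrt{\theta D})&\ge\Pr(\zeta_1^2+R'>z)\ge cu^{-1}\E\big[e^{(R'-z)/2};R'\le z\big]\\
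&\ge\exp\big(-u^2/2+(1-\theta)D/(2\nu)-O(\log u)\big).
\end{align*}
By (\ref{hil}), Lemma \ref{transfer}(ii) applies. Letting $\theta\uparrow1$ completes the proof.
\end{proof}

\section{Strong Laws for Convex Hulls of Stationary Processes}\label{stat}

For a single norm, the liminf half of \cite[Corollary 2.2]{KZ} needs Berman's condition for only one functional. For the hull we need it uniformly. In this section $H_\mu$ may have any positive dimension.

\begin{thm}\label{berman} Let $\{X_k\}$ be a centered stationary Gaussian sequence in $B$ with marginal law $\mu$, and put
\[ \rho(l)=\sup_{k\ge l}\ \sup_{f\in U^*}|\E f(X_1)f(X_{1+k})| .\]
If $\rho(l)\log l\to0$, then $d_H(C_n,u_nK)\to0$ with probability one. The condition $\rho(l)\log l=O(1)$ is not sufficient, even in Hilbert space.
\end{thm}

\begin{cor}\label{ou} Let $W_\mu$ be the sample continuous Brownian motion in $B$ generated by $\mu$. Put $Y(t)=e^{-t/2}W_\mu(e^t)$ and $S_k=W_\mu(k)$. Then with probability one
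\begin{align*}
&\lim_{T\to\infty}d_H\big(\conv\{Y(t):0\le t\le T\},\sqrt{2LT}\,K\big)=0,\\
&\lim_{n\to\infty}d_H\big(\conv\{S_k/\sqrt k:k\le n\},\sqrt{2LLn}\,K\big)=0 .
\end{align*}
\end{cor}

\begin{proof}[Proof of Theorem \ref{berman}] Take $\Gamma=1$. By (\ref{uptail}) and Lemma \ref{transfer}(i), $O_n\to0$ a.s. Fix $\eta>0$. We claim that for large $n$, uniformly over $f\in U^*$ with $\sigma=\sigma(f)\ge100\eta/u$,
\begin{align}\label{claim}
\Pr\big(\max_{k\le n}f(X_k)<u\sigma-4\eta\big)\le2e^{-u^2}.
\end{align}
Put $x=\eta u/\sigma\in[\eta u,u^2/100]$, $l=\lceil e^x\rceil$, $m=\lceil n^{1/4}\rceil$ and $J=\lfloor n/(2ml)\rfloor$. Consider the $J$ groups of indices $\{2iml+jl:1\le j\le m\}$, $0\le i<J$. Within a group, the variables $f(X_k)$ have correlations at most $\rho(l)/\sigma^2=o(1/(u\sigma))\le1/4$. Between groups the correlations are at most $\varrho=\rho(m)/\sigma^2=o(1)$. By Slepian's inequality, $\max_kf(X_k)/\sigma$ stochastically dominates
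\[ \sqrt\varrho\,\zeta+\sqrt{1-\varrho}\,\max_{i,j}\zeta_{ij}.\]
Here all the $\zeta$'s are standard normal and jointly Gaussian, the $\zeta_{ij}$ have correlation $1/4$ within a group, and all other correlations vanish.

Let $a=u-3x/u\ge0.97u$. Then $n\Psi(a)\ge e^{2.9x}$ for large $n$. By (\ref{pair}) and Bonferroni's inequality, each group contains a value above $a$ with probability at least $m\Psi(a)/2$. Hence
\[ \Pr(\max_{i,j}\zeta_{ij}\le a)\le\exp(-Jm\Psi(a)/2)\le\exp(-e^x)\le e^{-u^2}.\]
Also $\Pr(\zeta<-2u)\le e^{-u^2}$. Outside these two events, $\sigma$ times the comparison variable is at least $u\sigma-3\eta-3u\sqrt{\rho(m)}$. Since $\rho(m)=o(u^{-2})$, this proves (\ref{claim}).

Using (\ref{e1}) with arbitrarily small $\e$, we see that $\log N(\eta/u)=o(u^2)$. As $e^{-u^2}=n^{-2}$, with probability one the event in (\ref{claim}) eventually fails for all points $g$ of a minimal $\eta/u$-net that have $\sigma(g)\ge100\eta/u$. The other net points satisfy $u\sigma(g)-g(X_1)\le200\eta+O_n$. If $f\in U^*$ and $\sigma(f-g)\le\eta/u$, then $|(f-g)(X_k)|\le\eta+2O_n$ for all $k\le n$. So $\limsup_nI_n\le202\eta$ a.s., and $\eta$ is arbitrary.

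For the last assertion let $B=\ell_2$ and $n_j=\lceil\exp(4^j)\rceil$. With independent real Brownian motions $W_j$, let the $j$th coordinate of $X_k$ be
\[ 2^{-j}\big(W_j(1+k/n_j^2)-W_j(k/n_j^2)\big).\]
Then $\rho(l)=\max_j4^{-j}(1-l/n_j^2)_+=O(1/\log l)$. If $f$ is the $j$th coordinate and $n=n_j$, then $u_n\sigma(f)\to\sqrt2$, whereas $\max_{k\le n}f(X_k)\to0$ in probability. So $I_n$ does not tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ou}] As in \cite{KZ}, the blocks $Y(k-1+\cdot)$ have a common centered Gaussian law on the space of continuous $B$-valued functions on $[0,1]$. Each evaluation map sends the Cameron--Martin ball of that law onto $K$. Applying (\ref{uptail}) and Lemma \ref{transfer}(i) to the blocks gives $\sup_{t\le T}d(Y(t),\sqrt{2LT}K)\to0$ a.s. Since $S_k/\sqrt k=Y(\log k)$, this controls both hulls from outside, with $T=\log n$ for the second. Both hulls contain the vectors $Y(j\log2)$, $0\le j\le T/\log2$. Theorem \ref{berman} applies to this sequence, which has $\rho(l)=\Gamma^22^{-l/2}$.
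\end{proof}

\section{Brownian Motion and an Application to Strassen's Law}\label{brown}

From now on $B=C[0,1]$ has the uniform norm and $\mu$ is Wiener measure. Thus $\Gamma=1$, and $K=\{g:g(0)=0,\ \int_0^1(g')^2\le1\}$ is Strassen's set. The constant $c_*$ is given by (\ref{cstar}).

\begin{thm}\label{wiener} If $X_1,X_2,\dots$ are independent Brownian paths on $[0,1]$, then with probability one
\[ d_H(C_n,u_nK)\sim O_n\sim c_*(2Ln)^{-1/6},\qquad I_n\sim LLn/\sqrt{2Ln}.\]
\end{thm}

\begin{thm}\label{strassen} If $W$ is real Brownian motion, then with probability one
\[ \limsup_{t\to\infty}\,(2LLt)^{2/3}\,d\Big(\frac{W(t\,\cdot)}{\sqrt{2tLLt}},K\Big)=c_* .\]
\end{thm}

Both results follow from the next estimate, which is proved in Section \ref{taut}.

\begin{prop}\label{threshold} For each $b>0$ with $b\ne c_*^3$ there is $c>0$ such that for all large $u$,
\begin{align*}
p\big(u,(b/u)^{1/3}\big)&\le\exp(-u^2/2-cu^{2/3})\qquad\text{if }b>c_*^3,\\
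p\big(u,(b/u)^{1/3}\big)&\ge\exp(-u^2/2+cu^{2/3})\qquad\text{if }b<c_*^3 .
\end{align*}
\end{prop}

\begin{proof}[Proof of Theorem \ref{wiener}] For $O_n$, combine Proposition \ref{threshold} with Lemma \ref{transfer}. For $I_n$, apply Corollary \ref{alpha} with the classical estimate $\phi(\e)\sim\pi^2/(8\e^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strassen}] Put $\eta_t=W(t\,\cdot)/\sqrt t$ and $v(t)=\sqrt{2LLt}$. We must show that $\limsup v(t)^{1/3}d(\eta_t,v(t)K)=c_*$.

Let $b>c_*^3$ and $v_j=v(e^j)$. Divide $[e^j,e^{j+1}]$ into $\lceil v_j^9\rceil$ equal steps. The probability that $d(\eta_t,v_jK)>(b/v_j)^{1/3}$ at some division point is $O(j^{-1}v_j^9\exp(-cv_j^{2/3}))$, which is summable. By Fernique's theorem and the Borel--Cantelli lemma, the H\"older seminorm of order $1/3$ of $e^{-j/2}W(e^j\,\cdot)$ on $[0,e]$ is $O(v_j)$ a.s. So $\eta_t$ varies by $O(v_j^{-2})$ within a step, and the limsup is at most $b^{1/3}$.

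Now let $b<c_*^3$ and $t_j=j^j$. The paths
\[ X_j(s)=\frac{W(t_{j-1}+s(t_j-t_{j-1}))-W(t_{j-1})}{\sqrt{t_j-t_{j-1}}},\qquad j\ge2,\]
are independent with law $\mu$. Since $t_{j-1}/t_j\le1/j$, the same H\"older argument, applied to $\eta_{t_j}$, gives $\|X_j-\eta_{t_j}\|=O(j^{-1/3}\sqrt{\log j})$ a.s. For large $j$ we have $e^{-v(t_j)^2/2}=1/(j\log j)$. So by Proposition \ref{threshold} and the second Borel--Cantelli lemma, $d(X_j,v(t_j)K)>(b/v(t_j))^{1/3}$ infinitely often a.s. Hence the limsup is at least $b^{1/3}$.
\end{proof}

\section{Properties of the Brownian Taut String}\label{taut}

For $T>0$ define
\[ \mathcal E_T=\inf\Big\{\Big(\int_0^T(h')^2\Big)^{1/2}:h(0)=0,\ \sup_{[0,T]}|W-h|\le1\Big\}.\]
The minimizer is called the taut string. Its typical energy was studied by Lifshits and Setterqvist \cite{LS}. We need the far upper tail, since by Brownian scaling
\begin{align}\label{scaling}
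p(u,\e)=\Pr(\mathcal E_T>u),\qquad T=\e^{-2}.
\end{align}
For a signed measure $f$ on $[0,T]$, let $\|f\|$ be its total variation and let $\sigma^2(f)$ be the variance of $\int W\,df$. For $g\in C[0,1]$ write $f[g]=\int g(t/T)\,f(dt)$. Then
\begin{align}\label{sig}
\sigma(f)=\sqrt T\,\sup_{g\in K}f[g]\le\sqrt T\,\|f\| .
\end{align}

\subsection{The Law of the Energy}
Let $p_t(x,y)$ be the transition density of Brownian motion killed on leaving $(-1,1)$. For $s=\pm1$, let $\ell_s(t,y)$ be $2^{-1/2}$ times the inward derivative of $p_t(\cdot,y)$ at $s$. Equivalently, $\ell_s(\cdot,y)$ is $\sqrt2$ times the density of the time of exit through $s$, starting from $y$. For $s,s'=\pm1$ define
\begin{align*}
k_{0s}(t)=t\,\ell_s(t,0),\qquad \bar k(t)=\int_{-1}^1\ell_s(t,y)\,dy,\\
k_{ss'}(t)=t\int_{-1}^1\ell_s(\tau,y)\,\ell_{s'}(t-\tau,y)\,dy .
\end{align*}
By the semigroup property, the last integral does not depend on $\tau\in(0,t)$. The function $\bar k$ is positive and decreasing.

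We define a measure $Q_T$ on signed measures as follows. It gives mass $\Pr(\sup_{[0,T]}|W|\le1)$ to $f=0$. For $j\ge1$, on the measures
\[ f=\sum_{i=1}^js_ia_i\delta_{t_i},\qquad s_i=\pm1,\quad a_i>0,\quad0<t_1<\dots<t_j<T,\]
it has the following density in the $a_i$ and $t_i$, where $s_0=t_0=0$:
\begin{align}\label{Q}
\bar k(T-t_j)\prod_{i=1}^jk_{s_{i-1}s_i}(t_i-t_{i-1})\,e^{-a_i}.
\end{align}
The next lemma is obtained by integrating over normal cones, as in the Steiner formula and its Gaussian version \cite{Ta}.

\begin{lem}\label{law} For every Borel function $F\ge0$,
\begin{align}\label{lawf}
\E F(\mathcal E_T)=\int F(\sigma(f))\,e^{-\sigma^2(f)/2}\,Q_T(df).
\end{align}
Moreover, with a universal constant $C$, for all $t>0$ and $s,s'=\pm1$,
\begin{align}\label{kb}
k_{0s}(t)\le C,\qquad k_{ss'}(t)\le Ct^{-1/2},\qquad\bar k(t)\le t^{-1/2}.
\end{align}
\end{lem}

\begin{proof} We may assume that $F$ is bounded and continuous. Let $N$ be a power of $2$ and $\Delta=T/N$. Define $\mathcal E_{T,N}$ by imposing $|W-h|\le1$ only at the times $\Delta,2\Delta,\dots,T$. By compactness, $\mathcal E_{T,N}\uparrow\mathcal E_T$.

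The vector $x$ of values of $W$ on this grid has covariance $\Sigma=(t\wedge t')$; let $\varphi$ be its density. Then $\mathcal E_{T,N}$ is the distance from $x$ to $[-1,1]^N$ in the Euclidean structure given by $\Sigma^{-1}$. If $z$ is the nearest point of the cube, then $x=z+\Sigma f$, where $f=\sum s_ia_i\delta_{t_i}$, $a_i\ge0$, and $t_1<\dots<t_j$ are the times at which $z(t_i)=s_i=\pm1$. Conversely, each such pair $(z,f)$ arises from exactly one $x$. We have
\[ \mathcal E_{T,N}=\sigma(f),\qquad\varphi(x)=\varphi(z)\exp\Big(-\sum_ia_i-\sigma^2(f)/2\Big).\]
On a given face, the map from the $a_i$ and the free coordinates of $z$ to $x$ has absolute Jacobian $\det(t_i\wedge t_l)_{i,l\le j}=\prod_i(t_i-t_{i-1})$.

Let $p^N_t(x,y)$ be the Gaussian transition density, multiplied by the probability that the corresponding bridge lies in $[-1,1]$ at the intermediate grid times. Integrate out the free coordinates of $z$, using the Markov property. This gives (\ref{lawf}) for $\mathcal E_{T,N}$, with each $dt_i$ replaced by mass $\Delta$ at every grid point, with the grid version of the mass at $f=0$, and with the kernels
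\begin{align*}
k^N_{0s}(t)=\frac{t\,p_t^N(0,s)}{\sqrt\Delta},\quad k^N_{ss'}(t)=\frac{t\,p_t^N(s,s')}{\Delta},\quad\bar k^N(t)=\frac1{\sqrt\Delta}\int_{-1}^1p^N_t(s,y)\,dy .
\end{align*}
Here $\bar k^N(0)=\Delta^{-1/2}$.

By Sparre Andersen's theorem, a Gaussian walk stays on a given side of its starting point for $i$ steps with probability $4^{-i}\binom{2i}i$. This is at most $(i+1)^{-1/2}$ and is asymptotic to $(\pi i)^{-1/2}$. So $\bar k^N(t)\le(t+\Delta)^{-1/2}$. For the other kernels, split $[0,t]$ into three parts, the outer two having $\lfloor t/(3\Delta)\rfloor$ steps each, and reverse time on the last. Bounding the density of the middle part by $Ct^{-1/2}$ gives $k^N_{0s}\le C$ and $k^N_{ss'}(t)\le Ct^{-1/2}$.

Now let grid times $t_N$ tend to $t>0$. A centered finite variance walk conditioned to stay positive converges, after scaling, to the Brownian meander \cite{B76}. The meander is also the limit of Brownian motion conditioned to stay positive, as its starting point decreases to $0$. Consequently $\sqrt{\pi t}\,\ell_s(t,y)\,dy$ is the distribution of the endpoint of a meander of length $t$, run inward from $s$, on the event that it avoids $-s$. It follows that
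\[ \Delta^{-1/2}p^N_{t_N}(s,y)\,dy\to\ell_s(t,y)\,dy\qquad\text{weakly on }[-1,1].\]
Also $p^N_{t_N}\to p_t$ uniformly on $[-1,1]^2$. Indeed, bridges depend continuously on their endpoints and length, and almost surely a bridge either stays in $(-1,1)$ or leaves $[-1,1]$. Splitting $[0,t_N]$ as before, we conclude that all three kernels at $t_N$ converge to their continuous versions at $t$.

Finally, write the sums over the increments $t_i-t_{i-1}$ as integrals over real variables $\tau_i$, rounded up to the grid. The product of the kernels is dominated by
\[ C^j\sqrt j\,(\tau_2\cdots\tau_j)^{-1/2}(T-\tau_1-\dots-\tau_j)^{-1/2}\]
on the simplex $\sum\tau_i<T$. These Dirichlet integrals are summable in $j$. Dominated convergence gives (\ref{lawf}), and (\ref{kb}) follows from the discrete bounds.
\end{proof}

\subsection{Exponential Moments}
Under $Q_T$ the signs and times form a Markov renewal structure, which we can solve. For $\lambda=\kappa^2/2$ with $\kappa>0$, the Laplace transform of $\ell_s(\cdot,y)$ is
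\[ \hat\ell_s(y)=\sqrt2\,\frac{\sinh\kappa(1+sy)}{\sinh2\kappa}.\]
Replacing the factor $t$ in the definition of $k_{ss'}$ by an integral over $\tau$ turns it into a convolution. Hence $\hat k_{ss'}(\lambda)=\int_{-1}^1\hat\ell_s\hat\ell_{s'}\,dy$. Write $\alpha=\hat k_{1,1}=\hat k_{-1,-1}$ and $\beta=\hat k_{1,-1}=\hat k_{-1,1}$. Since
\[ \hat\ell_1+\hat\ell_{-1}=\sqrt2\,\frac{\cosh\kappa y}{\cosh\kappa},\qquad\hat\ell_1-\hat\ell_{-1}=\sqrt2\,\frac{\sinh\kappa y}{\sinh\kappa},\]
we obtain
\[ \alpha+\beta=\frac{\tanh\kappa}{\kappa}+\frac1{\cosh^2\kappa},\qquad\alpha-\beta=\frac{\coth\kappa}{\kappa}-\frac1{\sinh^2\kappa}.\]
For $|\theta|<1$, the positive matrix $\big(\hat k_{ss'}(\lambda)/(1-s'\theta)\big)$ has Perron root $1$ exactly when $1-\alpha=\sqrt{\beta^2+\theta^2}$. This says that $\kappa\ge\kappa_0$ and
\begin{align}\label{disp}
\theta^2=\Big(\tanh\kappa-\frac1\kappa\Big)\Big(\coth\kappa-\frac1\kappa\Big)=\frac{\kappa^2+1-2\kappa\coth2\kappa}{\kappa^2}.
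\end{align}
Both factors have positive derivative, so the product increases from $0$ to $1$ on $[\kappa_0,\infty)$ with positive derivative. Thus (\ref{disp}) defines an even, real analytic function
\[ \Lambda(\theta)=\kappa^2/2,\qquad-1<\theta<1 .\]
It satisfies $\Lambda(0)>0$, $\Lambda'>0$ on $(0,1)$, and $\Lambda(1-)=\infty$. Let $(v_s(\theta))_{s=\pm1}$ be the corresponding positive right eigenvector, normalized to have sum $1$. It is continuous in $\theta$.

\begin{lem}\label{pressure} For every continuous $\theta:[0,1]\to(-1,1)$,
\[ \lim_{T\to\infty}\frac1T\log\int e^{f[\theta]}\,Q_T(df)=\int_0^1\Lambda(\theta(x))\,dx .\]
There is also a constant $R$ such that $Q_T(\|f\|>RT)\le e^{-T}$ for large $T$.
\end{lem}

\begin{proof} Integrating out $a_i$ in (\ref{Q}) produces the weight $w(t_i,s_i)$, where $w(t,s)=1/(1-s\theta(t/T))$. For functions on $[0,T)\times\{\pm1\}$ define
\[ \mathcal AV(t,s)=\sum_{s'}\int_t^Tk_{ss'}(t'-t)\,w(t',s')\,V(t',s')\,dt' .\]
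With $Z_0(t,s)=\bar k(T-t)$ and $Z=\sum_{j\ge0}\mathcal A^jZ_0$, we have
\begin{align}\label{Z}
\int e^{f[\theta]}\,dQ_T=Q_T\{0\}+\sum_s\int_0^Tk_{0s}(t)\,w(t,s)\,Z(t,s)\,dt .
\end{align}
Extend $\theta$ by a constant to the right of $1$. For $|\eta|<\Lambda(0)/2$ put
\[ V_\eta(t,s)=v_s(\theta(t/T))\exp\int_t^T\big(\Lambda(\theta(\tau/T))+\eta\big)\,d\tau .\]
The integrand in $\mathcal AV_\eta/V_\eta$ is at most $C(t'-t)^{-1/2}e^{-\Lambda(0)(t'-t)/2}$. Suppose the upper limit of integration is replaced by $\infty$. Then by uniform continuity the ratio differs by $o(1)$, uniformly in $t$, from
\[ \sum_{s'}\frac{\hat k_{ss'}(\Lambda(\theta)+\eta)\,v_{s'}(\theta)}{(1-s'\theta)\,v_s(\theta)},\qquad\theta=\theta(t/T).\]
This expression is continuous in $\theta$, strictly decreasing in $\eta$, and equal to $1$ at $\eta=0$. So for fixed $\eta>0$ there are $c,T_0>0$ such that for all large $T$,
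\[ \mathcal AV_\eta\le(1-c)V_\eta\ \text{ on }[0,T),\qquad\mathcal AV_{-\eta}\ge V_{-\eta}\ \text{ on }[0,T-T_0].\]

By (\ref{kb}), $\mathcal AZ_0\le C\le C'V_\eta$, and hence $Z\le Z_0+C''V_\eta$. On $(T-T_0,T)$ the function $V_{-\eta}$ is bounded and $Z_0\ge\bar k(T_0)>0$. So $V_{-\eta}\le CZ_0+\mathcal AV_{-\eta}$ on all of $[0,T)$. Iterating, and using $\mathcal A^jV_{-\eta}\le\mathcal A^jV_\eta\to0$, gives $V_{-\eta}\le CZ$. None of these constants depends on $T$. Insert the two bounds in (\ref{Z}), using only $t\le1$ for the lower one, and let $T\to\infty$ and then $\eta\to0$. This proves the first assertion.

The integral of $e^{\|f\|/2}$ corresponds to $w\equiv2$. Choose $\lambda$ so large that $2(\alpha+\beta)<1$, and repeat the upper bound with $V(t,s)=e^{\lambda(T-t)}$. It gives $\int e^{\|f\|/2}dQ_T\le e^{CT}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{A Variational Problem}
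For $y>\Lambda(0)$ let $\theta_y\in(0,1)$ solve $\Lambda(\theta_y)=y$, and set
\[ G(y)=\int_0^{\theta_y}\sqrt{2(y-\Lambda(\theta))}\,d\theta,\qquad b_*=\min_{y>\Lambda(0)}\frac{(2y/3)^{3/2}}{G(y)} .\]
The ratio tends to infinity at both ends of the interval, so the minimum is attained. Putting $2y=k^2$, integrating by parts and using (\ref{disp}) shows that $b_*=c_*^3$. For $g\in K\setminus\{0\}$ and $|\tau|<1/\|g\|$ let
\[ \Lambda_g(\tau)=\int_0^1\Lambda(\tau g(x))\,dx .\]

\begin{lem}\label{var} (i) For every $g\in K\setminus\{0\}$ there is $\tau\in(0,1/\|g\|)$ with $\Lambda_g(\tau)\le b_*\tau$.

(ii) There are $g\in K\setminus\{0\}$ and $\tau\in(0,1/\|g\|)$ with $\Lambda_g(\tau)=b_*\tau$ and $\Lambda_g'(\tau)=b_*$.
\end{lem}

\begin{proof} Let $y$ attain the minimum, and write $G=G(y)$.

(i) Take $\tau=\theta_y/\|g\|$, and put $\theta=\tau g$ and $m=\Lambda_g(\tau)\le y$. The function $|\theta|$ starts at $0$ and has maximum $\theta_y$. So by the Cauchy--Schwarz inequality,
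\[ G\le\int_0^1|\theta'|\sqrt{2(y-\Lambda(\theta))}\,dx\le\tau\sqrt{2(y-m)} .\]
Since $m\sqrt{2(y-m)}\le(2y/3)^{3/2}$, we get $m/\tau\le b_*$.

(ii) Because $\Lambda'(\theta_y)>0$, the function $G(\cdot)$ is differentiable at $y$, with derivative
\[ G'=\int_0^{\theta_y}(2(y-\Lambda(\theta)))^{-1/2}\,d\theta .\]
Minimality gives $G/G'=2y/3$. Let $\theta(x)$ solve $\theta'=G'\sqrt{2(y-\Lambda(\theta))}$ with $\theta(0)=0$. It reaches $\theta_y$ exactly at $x=1$. Moreover $\theta'(1)=0$ and $\theta''=-(G')^2\Lambda'(\theta)$. Put $\tau^2=\int_0^1(\theta')^2=GG'$ and $g=\theta/\tau\in K$. The differential equation and an integration by parts give
\[ 2(y-\Lambda_g(\tau))=\frac{\tau^2}{(G')^2}=\frac{2y}3,\qquad\tau\Lambda_g'(\tau)=\int_0^1\theta\Lambda'(\theta)\,dx=\frac{\tau^2}{(G')^2}=\frac{2y}3 .\]
So $\Lambda_g(\tau)=\tau\Lambda_g'(\tau)=2y/3$. As $\tau=G/\sqrt{2y/3}$, this common value is $b_*\tau$.
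\end{proof}

\begin{proof}[Proof of Proposition \ref{threshold}] By (\ref{scaling}) we must estimate $\Pr(\mathcal E_T>u)$ for $u=bT^{3/2}$. Let $R$ be as in Lemma \ref{pressure}.

Suppose $b=b_*+2\delta$ with $\delta>0$. Choose a finite $\delta/R$-net of $K$ consisting of nonzero elements of $K$. If $\sigma(f)>u$ and $\|f\|\le RT$, then by (\ref{sig}) some net point $g$ has $f[g]>(b_*+\delta)T$. With $\tau$ from Lemma \ref{var}(i), Markov's inequality and Lemma \ref{pressure} bound the $Q_T$-measure of this set by $e^{-(\tau\delta+o(1))T}$. Hence by (\ref{lawf}),
\[ \Pr(\mathcal E_T>u)\le e^{-u^2/2}Q_T(\sigma(f)>u)\le e^{-u^2/2-cT}.\]

Suppose $b<b_*$, and take $g,\tau$ from Lemma \ref{var}(ii). The function $\Lambda_g$ is convex by Lemma \ref{pressure}. It is analytic, and $\Lambda_g'(0)=0\ne\Lambda_g'(\tau)$, so it is strictly convex. Thus for $\tau_1$ slightly smaller than $\tau$,
\[ \Lambda_g'(\tau_1)>b,\qquad 4c_1:=\Lambda_g(\tau_1)-\tau_1\Lambda_g'(\tau_1)>0 .\]
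Under the probability proportional to $e^{\tau_1f[g]}Q_T(df)$, Lemma \ref{pressure} and Chernoff's bound show that $f[g]/T\to\Lambda_g'(\tau_1)$ in probability. Therefore $Q_T(f[g]>bT)\ge e^{3c_1T}$ for large $T$. Discard the set $\{\|f\|>RT\}$ and use (\ref{sig}) and (\ref{lawf}) to obtain
\[ \E\big[e^{\mathcal E_T^2/2};\,u<\mathcal E_T\le RT^{3/2}\big]=Q_T\big(u<\sigma(f)\le RT^{3/2}\big)\ge e^{2c_1T}.\]
Divide the range of $\mathcal E_T^2$ into $O(T^3)$ unit intervals. For some $u'\in[u,RT^{3/2}]$ we then have
\[ \Pr(\mathcal E_T>u')\ge e^{-(u')^2/2+c_1T}\ge\Psi(u'-\eta),\qquad\eta=\frac{c_1}{R\sqrt T}.\]
The set $\{\mathcal E_T\le u'\}$ contains the sum of $\{\mathcal E_T\le u\}$ and the Cameron--Martin ball of radius $u'-u$. If $\Pr(\mathcal E_T>u)<\Psi(u-\eta)$, Borell's isoperimetric inequality would therefore give $\Pr(\mathcal E_T>u')<\Psi(u'-\eta)$, a contradiction. Since $u\eta=bc_1T/R$, we conclude that
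\[ \Pr(\mathcal E_T>u)\ge\Psi(u-\eta)\ge e^{-u^2/2+cT}\]
for some $c>0$ and all large $T$. As $T=(u/b)^{2/3}$, the proposition is proved.
\end{proof}

\end{document}
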